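\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sF}{\mathsf{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Comparison theorems for multi-dimensional BSDEs and the rigidity of stochastic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
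We determine which Brownian backward stochastic differential equations (BSDEs, for short) with locally Lipschitz generator have the comparison property for the order of a given proper cone. This property means that strict order is preserved among bounded solutions with bounded integrand $Z$. For an irreducible cone of dimension at least two, it forces the generator to be a polynomial of degree at most two in $Z$, although no growth condition is assumed. A quadratic term is possible if and only if the cone is defined by a Schur complement, and it never occurs for a generator defined on the whole space. For systems of symmetric $n\times n$ matrices on an order interval, $n\ge2$, the property holds exactly when, on every smaller interval, a linear fractional change of unknown produces a stochastic Riccati system whose weights depend quasi-monotonically on the unknown. If the control weight is subhomogeneous, comparison extends to all bounded solutions, and the exponent in this condition is sharp. This applies to Riccati equations with regime switching and bounded coefficients, with no smallness condition.
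\end{abstract}

\section{Introduction}
A linear-quadratic (LQ, for short) control problem with random coefficients leads to a matrix-valued BSDE whose generator is quadratic in the martingale integrand. In dimension one, such equations belong to a flexible theory built on the comparison theorem. In higher dimension the Riccati equation still preserves an order, namely that of symmetric matrices. It is natural to ask how large the theory around it can be.

The stochastic Riccati equation goes back to Bismut \cite{Bismut}. Peng \cite{Peng} solved a special case using comparison for linear matrix equations. Kobylanski \cite{Kob} treated general scalar quadratic BSDEs by monotone approximation of the generator, and Kohlmann and Tang \cite{KT} solved the scalar Riccati equation by approximation. The matrix equation was settled by Tang \cite{Tang03,Tang15}, and the uniformly convex indefinite case by Sun et al.\ \cite{SXY}. These last proofs rely on the underlying control problem.

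With regime switching one obtains a coupled system, the extended stochastic Riccati equation (ESRE, for short). Hu et al.\ \cite{HSX} solved it for a scalar state by truncation and componentwise comparison, and asked about the matrix case. Chen and Luo \cite{CL} approached that case by a monotone iteration. Their comparison lemma, and with it their existence theorem, needs the control to enter the diffusion weakly. Solvability without smallness has been obtained through the control problem; see Wen et al.\ \cite{WLXZ} and, for jumps, Ding et al.\ \cite{DWXZ}.

These works leave open the scope of the comparison method itself. For globally Lipschitz generators, Hu and Peng \cite{HP} deduced from the viability theorem of \cite{BQR} a necessary and sufficient condition, for the componentwise order and for the matrix order. It is an inequality involving the distance to the cone. For the componentwise order it implies that each equation contains only its own row of $Z$, on which it may depend nonlinearly. For ordinary differential equations, Stokes \cite{Stokes} proved that only Riccati equations preserve the matrix order in both directions of time.

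The aim of this paper is to find the generators that admit comparison, for every finite-dimensional cone order. We assume only that the generator is locally bounded and locally Lipschitz, and we test comparison on bounded solutions with bounded $Z$. Theorem \ref{th-a} gives an explicit criterion. Theorem \ref{th-b}, the main result, shows that on each irreducible factor of the cone there are just three possibilities:
\begin{itemize}
\item the factor is a half-line;
\item the generator is affine in $Z$;
\item the factor is defined by a Schur complement, and the generator is a polynomial of degree two in $Z$ whose quadratic part is of Riccati type in each direction of the noise.
\end{itemize}
For matrices of size at least two on an order interval, Theorem \ref{th-c} gives a complete normal form. Theorem \ref{th-d} removes the bound on $Z$ under a subhomogeneity condition with sharp exponent, which the ESRE satisfies. Thus no smallness is needed to compare solutions of the ESRE. On the other hand, the scalar approximation method has no matrix version: a generator that is genuinely quadratic in $Z$ is never a limit of Lipschitz generators with comparison. We do not prove new existence theorems here.

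Rigidity comes from the fact that noise moves in both directions. This forces $\partial_z f$ into the Lie algebra of the cone, which is an overdetermined system of the kind met by Stokes. The It\^o correction then excludes degrees above two. Several tools are borrowed. The use of the Nullstellensatz for overdetermined systems is classical \cite{Smith}. The cones that appear are built as in Vinberg \cite{Vinberg}. Lemma \ref{le-b} belongs to the theory of tube domains and Jordan algebras \cite{FK,KMO,Rothaus}, and we include a direct proof. The scaling argument for Theorem \ref{th-d} is related to those of \cite{BH,GQ}, and obtaining non-uniqueness from two geodesics is standard for martingales on manifolds \cite{Kendall}.

Section 2 contains the definitions and the main results. The criterion is proved in Section 3 and the rigidity theorem in Section 4. Section 5 deals with matrix-valued equations and the ESRE.

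\section{Formulation of the problem and main results}
Let $W=(W^1,\dots,W^d)$ be a Brownian motion with augmented natural filtration $\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Let $V$ be a finite-dimensional Euclidean space and $K\subset V$ a \emph{proper cone}: closed, convex, with nonempty interior, and containing no line. We use the following notation:
\begin{align*}
&x\le x'\text{ and }x<x':\ x'-x\in K\text{ and }x'-x\in\inte K,\text{ respectively};\\
&K^*:\text{ the linear functionals that are nonnegative on }K;\\
&\Aut(K):\text{ the group of linear bijections }g\text{ of }V\text{ with }gK=K;\\
&\mathbb S^n,\ \mathbb S^n_+:\text{ the symmetric, and the positive semi-definite, }n\times n\text{ matrices}.
\end{align*}
For a nonempty open convex set $\cO\subset V$, consider the BSDE
\begin{equation}\label{bsde}
dY(t)=-f(t,Y(t),Z(t))\,dt+\sum_{k=1}^dZ^k(t)\,dW^k(t).
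\end{equation}
Our standing assumption is the following.

\medskip\noindent
$(\mathscr A1)$ The map $f:[0,T]\times\Omega\times\cO\times V^d\to V$ is progressively measurable. On each compact subset of $\cO\times V^d$ it is bounded and Lipschitz, uniformly in $(t,\omega)$.
\medskip

We often omit $(t,\omega)$. We write $\partial_yf$ and $\partial_kf$ for the derivatives in $y$ and $z^k$; both are linear maps of $V$.

\begin{definition}
Let $t_0\in[0,T)$ and let $\tau\in[t_0,T]$ be a stopping time. Suppose that $dY=-F\,dt+\sum_kZ^kdW^k$ on $[t_0,\tau]$, where $Y$ is adapted with values in a compact subset of $\cO$, and $F,Z$ are progressive with $\int_{t_0}^\tau(|F|+|Z|^2)dt<\infty$ a.s. We call $(Y,Z)$ a \emph{bounded solution}, \emph{subsolution} or \emph{supersolution} if $F=f(t,Y,Z)$, $F\le f(t,Y,Z)$ or $F\ge f(t,Y,Z)$, respectively. A bounded solution is \emph{regular} if $Z$ is bounded.
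\end{definition}

\begin{definition}\label{def-cp}
The generator $f$ has the \emph{comparison property} if, for all $t_0,\tau$ and all regular solutions $(Y,Z)$, $(Y',Z')$ on $[t_0,\tau]$,
\[
Y(\tau)<Y'(\tau)\ \text{a.s.}\quad\Longrightarrow\quad Y(t_0)<Y'(t_0)\ \text{a.s.}
\]
\end{definition}

For Lipschitz generators and standard quadratic ones, this property follows from the usual comparison theorem. Our rigidity results therefore apply to the usual notion as well.

\begin{proposition}\label{pr}
Let $(\mathscr A1)$ hold. Suppose that for each compact subset of $\cO$ there is $C$ such that, for $y,y'$ in it and all $z,z'$,
\begin{equation}\label{quad}
|f(y,z)-f(y',z')|\le C(1+|z|+|z'|)^2|y-y'|+C(1+|z|+|z'|)|z-z'|.
\end{equation}
If $Y(\tau)\le Y'(\tau)$ implies $Y(t_0)\le Y'(t_0)$ for all bounded solutions on all intervals $[t_0,\tau]$, then $f$ has the comparison property.
\end{proposition}

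\subsection{Cones and Riccati maps}
A \emph{contact pair} is a pair $(m,\phi)\in K\times K^*$ with $\phi(m)=0$. A linear map $G$ is \emph{cross-positive} if $\phi(Gm)\ge0$ for all contact pairs. By \cite{SV}, this holds if and only if $e^{tG}K\subset K$ for all $t\ge0$. Hence the Lie algebra of $\Aut(K)$ is
\[
\g=\g(K)=\{E:\ \phi(Em)=0\text{ for all contact pairs }(m,\phi)\}.
\]
The cone is \emph{irreducible} if it is not the product of two cones for a nontrivial splitting of $V$. Every proper cone is a product of irreducible ones.

\begin{definition}
A \emph{Schur decomposition} of $K$ consists of a linear identification $V=\R\times\mathcal U\times\mathcal W$, a proper cone $K_0\subset\mathcal W$ and a symmetric bilinear map $\sF:\mathcal U\times\mathcal U\to\mathcal W$ such that $K$ is the closure of
\begin{equation}\label{schur}
\{(s,u,w):\ s>0,\ w-s^{-1}\sF(u,u)\in K_0\}.
\end{equation}
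Its \emph{elementary map} is $\rho(s,u,w)=(s^2,su,\sF(u,u))$. A \emph{Riccati map} of $K$ is a linear combination of elementary maps of Schur decompositions of $K$. If there is no Schur decomposition, the only Riccati map is $0$.
\end{definition}

For $K=\mathbb S^n_+$, write $X=\left(\begin{smallmatrix}s&u^\top\\u&w\end{smallmatrix}\right)$ and take $\sF(u,u)=uu^\top$. Then $\rho(X)=Xe_1e_1^\top X$. Changing the basis, we see that $X\mapsto X\Gamma X$ is a Riccati map for every $\Gamma\in\mathbb S^n$. Lorentz cones are obtained with $K_0=\R_+$ and $\sF(u,u)=|u|^2$.

\subsection{Matrix-valued equations}
In the \emph{matrix case} we take $V=(\mathbb S^n)^\ell$ and $K=(\mathbb S^n_+)^\ell$ with $n\ge2$ and $\ell\ge1$, and
\[
\cO=\cO(a,b)=\{P:\ aI<P_i<bI,\ 1\le i\le\ell\},\qquad-\infty\le a<b\le\infty.
\]
The unknown is then denoted by $(P,\Lambda)$. We stack $\Lambda_i^1,\dots,\Lambda_i^d$ into an $nd\times n$ matrix $\Lambda_i$, and put $\widehat X=\operatorname{diag}(X,\dots,X)\in\mathbb S^{nd}$ for $X\in\mathbb S^n$. The generator of the ESRE is
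\begin{equation}\label{esre}
\begin{aligned}
f_i={}&P_iA_i+A_i^\top P_i+C_i^\top\widehat P_iC_i+\Lambda_i^\top C_i+C_i^\top\Lambda_i+Q_i+\textstyle\sum_jq_{ij}P_j\\
&-N_i^\top(R_i+D_i^\top\widehat P_iD_i)^{-1}N_i,\qquad N_i=B_i^\top P_i+D_i^\top\widehat P_iC_i+D_i^\top\Lambda_i+S_i.
\end{aligned}
\end{equation}
Here the coefficients are bounded and progressive, $Q_i$ and $R_i$ are symmetric, and $q_{ij}\ge0$ for $i\ne j$.

For $a<\alpha<\beta<b$, put $\kappa=(\beta-\alpha)^{-1}$. We call the change of unknown
\begin{equation}\label{chart}
U_i=(\beta I-P_i)^{-1},\qquad Y_i=U_i-\kappa I,\qquad Z_i^k=U_i\Lambda_i^kU_i
\end{equation}
a \emph{chart}. It is an order isomorphism from $\cO(\alpha,\beta)$ onto $\cO(0,\infty)$. By It\^o's formula it transforms any generator $f$ into
\begin{equation}\label{tilde}
\widetilde f_i(Y,Z)=U_if_i(P,\Lambda)U_i-Z_i^\top\widehat U_i^{-1}Z_i,
\end{equation}
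and it preserves regular solutions, subsolutions and supersolutions.

\subsection{Main results}
For $E=(E_1,\dots,E_d)\in\g^d$ we write $Em=(E_1m,\dots,E_dm)$.

\begin{theorem}\label{th-a}
Under $(\mathscr A1)$ the following are equivalent.
\begin{itemize}
\item[(a)] $f$ has the comparison property.
\item[(b)] For a.e.\ $(t,\omega)$, all contact pairs $(m,\phi)$, all $y\in\cO$ with $y+m\in\cO$, all $z\in V^d$ and all $E\in\g^d$,
\begin{equation}\label{finite}
\phi\Big(f(y+m,z+Em)-f(y,z)+\tfrac12\textstyle\sum_kE_k^2m\Big)\ge0.
\end{equation}
\item[(c)] For a.e.\ $(t,\omega)$ and a.e.\ $(y,z)$, each $\partial_kf$ belongs to $\g$, and $\partial_yf-\frac12\sum_k(\partial_kf)^2$ is cross-positive.
\end{itemize}
In this case the implication in Definition \ref{def-cp} also holds with $\le$ in place of $<$.
\end{theorem}

\begin{theorem}\label{th-b}
Let $K=K_1\times\dots\times K_r$ with $K_j\subset V_j$ irreducible. Let $f=(f_1,\dots,f_r)$ satisfy $(\mathscr A1)$ and have the comparison property. Then, for a.e.\ $(t,\omega)$ and every $j$:
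\begin{itemize}
\item[(i)] $f_j$ depends on $z$ only through its component $z_j\in V_j^d$.
\item[(ii)] If $\dim V_j\ge2$, then $f_j$ is a polynomial of degree at most two in $z_j$. If $q_j(y,z_j)$ denotes its quadratic part, then $x\mapsto q_j(y,\theta_1x,\dots,\theta_dx)$ is a Riccati map of $K_j$ for all $y\in\cO$ and $\theta\in\R^d$.
\item[(iii)] If $\dim V_j\ge2$, and either $K_j$ has no Schur decomposition or $\cO=V$, then $f_j$ is affine in $z_j$.
\end{itemize}
Conversely, for every Riccati map $q$ of a proper cone, there are a convex open neighbourhood $\cO$ of $0$ and a smooth deterministic generator with the comparison property such that $f(0,z)=q(z^1)$.
\end{theorem}

For $d=1$, the setting of \cite{CL}, this identifies exactly the quadratic parts that can occur at a point. For $d\ge2$ and a general cone, we do not parametrize the terms that are skew in $(z^k,z^l)$. For matrices, Theorem \ref{th-c} covers these terms too.

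\begin{remark}
Let $K$ be polyhedral and irreducible, with $\dim V\ge2$. For $E\in\g$, the group $e^{tE}$ fixes each of the finitely many extreme rays. The eigenspaces of $E$ therefore split $K$, and so $\g=\R I$. By Lemma \ref{le-a}(iii) below, comparison forces $f=f(y,0)+\sum_k\gamma_k(y)z^k$ with scalar $\gamma_k$. Letting $z$ grow in (c) gives $z^k\otimes\partial_y\gamma_k\in\g$, so $\gamma_k$ does not depend on $y$. Thus $Z$ can enter only through a change of measure common to all components.
\end{remark}

\begin{theorem}\label{th-c}
In the matrix case, a generator satisfying $(\mathscr A1)$ has the comparison property if and only if, in every chart and for a.e.\ $(t,\omega)$,
\begin{equation}\label{normal}
\widetilde f_i(Y,Z)=\mathcal Q_i(Y)-\big(Z_i+\mathcal S_i(Y)\big)^\top\big(\mathcal R_i(Y)+\widehat Y_i\big)^{-1}\big(Z_i+\mathcal S_i(Y)\big),
\end{equation}
where the weights $L_i=\left(\begin{smallmatrix}\mathcal Q_i&\mathcal S_i^\top\\\mathcal S_i&\mathcal R_i\end{smallmatrix}\right)\in\mathbb S^{n+nd}$ have the following properties.
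\begin{itemize}
\item[(i)] They are progressive, and uniformly bounded and Lipschitz on compact subsets of $\cO(0,\infty)$. Moreover $\mathcal R_i\ge\delta I$ for some constant $\delta>0$.
\item[(ii)] They are quasi-monotone: writing $L[v,w]$ for the quadratic form of $L$ at $(v,w)\in\R^n\times\R^{nd}$,
\begin{equation}\label{qm}
Y\le Y',\quad Y_iv=Y_i'v\quad\Longrightarrow\quad L_i(Y)[v,w]\le L_i(Y')[v,w]\ \text{ for all }w.
\end{equation}
\end{itemize}
\end{theorem}

Formula \eqref{normal} is the Riccati generator for the state equation $dX=\sum_kw^kdW^k$ with running cost $L_i[X,w]$. We call $\mathcal R_i$ the control weight.

\begin{theorem}\label{th-d}
In the matrix case, let $f$ satisfy $(\mathscr A1)$ and have the comparison property. Suppose that in every chart
\begin{equation}\label{sub}
\mathcal R_i(\theta Y)\le\theta\,\mathcal R_i(Y),\qquad\theta\ge1,\ Y\in\cO(0,\infty),\ 1\le i\le\ell.
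\end{equation}
If $P$ is a bounded subsolution and $P'$ a bounded supersolution on $[0,T]$, and $P(T)\le P'(T)$, then $P\le P'$ on $[0,T]$.

For every $\varepsilon>0$ this fails if $\theta$ is replaced by $\theta^{1+\varepsilon}$ on the right of \eqref{sub}. In fact, uniqueness of bounded solutions can then fail, with $n=2$, $d=\ell=1$ and a smooth deterministic generator.
\end{theorem}

\begin{corollary}\label{cor}
Let $n\ge2$. Suppose that $(R_i+D_i^\top\widehat P_iD_i)^{-1}$ exists on $\cO(a,b)$ and is bounded on its compact subsets, uniformly in $(t,\omega)$. Then the ESRE \eqref{esre} satisfies the hypotheses of Theorem \ref{th-d}, whatever the size of $D_i$ and the signature of this matrix.

If the $R_i$ are uniformly positive definite, this applies with $b=\infty$ and some $a<0$. If in addition some $D_i$ is not a.e.\ zero, then \eqref{esre} is not a pointwise limit of a sequence of generators that satisfy $(\mathscr A1)$, have the comparison property, and are Lipschitz in $\Lambda$.
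\end{corollary}

For positive weights, the comparison statement in the corollary can also be read from the control problem.

\section{A criterion for the comparison property}
We start with three observations. First, for $E\in\g$ and a contact pair $(m,\phi)$, the function $t\mapsto\phi(e^{tE}m)$ is nonnegative and vanishes at $0$. So
\begin{equation}\label{square}
\phi(E^2m)\ge0.
\end{equation}
A nonnegative quadratic form is convex. Hence the following set is closed and convex:
\[
\mathcal C=\big\{(G,E):\ E\in\g^d,\ G-\tfrac12\textstyle\sum_kE_k^2\text{ is cross-positive}\big\}.
\]

Second, fix $e\in\inte K$ with $|e|<1$, and let $\lambda(x)=\min\{\phi(x):\phi\in K^*,\ \phi(e)=1\}$. This function is concave, $\lambda(x+ce)=\lambda(x)+c$, and $\inte K=\{\lambda>0\}$. At $m\in\partial K$ its supergradients are the $\phi$ with $\phi(e)=1$ that form a contact pair with $m$.

Third, the left and right Stratonovich exponentials of a continuous $\g$-valued martingale take values in the Lie group $\Aut(K)$; see \cite{HL}.

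\begin{proof}[Proof of Theorem \ref{th-a}]
\textbf{Step 1. ((a) implies (b))} The superdifferential of a finite concave function at $m$ is the closed convex hull of the limits of its gradients at points $x_j\to m$ of differentiability \cite[Theorem 25.6]{Rock}. If $m\in\partial K$, we may replace $x_j$ by $x_j-\lambda(x_j)e\in\partial K$. The left side of \eqref{finite} is continuous in $(y,z,E,m,\phi)$ and linear in $\phi$. By separability, it therefore suffices to prove \eqref{finite} a.e.\ for one fixed tuple such that $\lambda(m)=0$ and $\lambda$ is differentiable at $m$ with derivative $\phi$.

Let $g(t,\omega)$ be the left side of \eqref{finite} for this tuple, and suppose that $\{g<0\}$ is not null. By Lebesgue's differentiation theorem and Fubini's theorem, there are $t_0<T$ and $\delta>0$ such that
\[
\Omega_0=\Big\{\limsup_{h\downarrow0}\frac1h\int_{t_0}^{t_0+h}g\,dt\le-2\delta\Big\}\in\mathcal F_{t_0+}=\mathcal F_{t_0}
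\]
has positive probability. Starting from $(Y,\Phi,\xi)(t_0)=(y,I,m)$, solve forward
\begin{align*}
dY&=-f(Y,z)dt+\textstyle\sum_kz^kdW^k,\qquad d\Phi=\sum_k\big(E_k\Phi\,dW^k+\tfrac12E_k^2\Phi\,dt\big),\\
\dot\xi&=-\Phi^{-1}\big[f(Y+\Phi\xi,z+E\Phi\xi)-f(Y,z)+\tfrac12\textstyle\sum_kE_k^2\Phi\xi\big].
\end{align*}
Let $\sigma>t_0$ be the exit time from a small ball around the starting point, capped at $T$. Then $\Phi\in\Aut(K)$, and both $(Y,z)$ and $(Y',Z')=(Y+\Phi\xi,z+E\Phi\xi)$ are regular solutions on $[t_0,\sigma]$.

The path $\xi$ is Lipschitz. By $(\mathscr A1)$ and continuity of paths, $\phi(\dot\xi(t))+g(t)\to0$ as $t\downarrow t_0$. Consequently
\[
\lambda(\xi(t_0+h))=-\int_{t_0}^{t_0+h}g\,dt+o(h).
\]
On $\Omega_0$ put $\tau=\sigma\wedge\inf\{t>t_0:\lambda(\xi(t))\le\delta(t-t_0)\}$. There $\tau>t_0$ and $\lambda(\xi(\tau))\ge\delta(\tau-t_0)>0$, so $Y(\tau)<Y'(\tau)$. Outside $\Omega_0$ put $\tau=t_0$, and replace the two initial values by strictly ordered points of $\cO$. Now (a) gives $m\in\inte K$, a contradiction.

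\textbf{Step 2. ((b) implies (c))} At a point where $f$ is differentiable, replace $m$ by $\varepsilon m$ in \eqref{finite}, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. We get
\[
\phi\big(\partial_yf\,m+\textstyle\sum_k\partial_kf\,E_km+\tfrac12\sum_kE_k^2m\big)\ge0.
\]
Taking $E_k=c_kI$ with arbitrary real $c_k$ shows that $\phi(\partial_kf\,m)=0$. So $\partial_kf\in\g$. We may then take $E_k=-\partial_kf$, which gives (c).

\textbf{Step 3. ((c) implies (a))} Take two regular solutions, and put $M=Y'-Y$ and $N=Z'-Z$. Since $\mathcal C$ is closed and convex, the Jacobian of a mollification of $f$ lies in $\mathcal C$, and so does its average along a segment. Removing the mollification, we obtain
\[
f(Y',Z')-f(Y,Z)=GM+\textstyle\sum_kE_kN^k
\]
with $(G,E)\in\mathcal C$ uniformly bounded. Choosing the pair of least norm makes $(G,E)$ progressive.

Let $d\Psi=\Psi(G\,dt+\sum_kE_kdW^k)$ with $\Psi(t_0)=I$. Then $\Psi M$ is a martingale, so $M(t_0)=\E_{t_0}[\Psi(\tau)M(\tau)]$. We have $\Psi=\Xi\Phi$, where $\Xi(t_0)=\Phi(t_0)=I$ and
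\[
d\Phi=\Phi\textstyle\sum_k\big(E_kdW^k+\tfrac12E_k^2dt\big),\qquad\dot\Xi=\Xi\,\Phi\big(G-\tfrac12\sum_kE_k^2\big)\Phi^{-1}.
\]
Here $\Phi\in\Aut(K)$, so the coefficient in the second equation is cross-positive. Replacing it by its averages over short intervals shows that $\Xi$ is a limit of products of exponentials of cross-positive maps. Hence $\Psi K\subset K$. As $\Psi$ is invertible, it also maps $\inte K$ into itself. Jensen's inequality gives $\lambda(M(t_0))\ge\E_{t_0}[\lambda(\Psi(\tau)M(\tau))]$. This proves both the strict and the non-strict implication.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr}]
Take regular solutions with $Y(\tau)<Y'(\tau)$. Since $Z$ is bounded, there are constants $L,\eta_0>0$ with $8L\eta_0\le1$ such that, for $|m|\le\eta_0$, the process $Y+m$ stays in a fixed compact subset of $\cO$ and
\[
|f(Y+m,Z+z)-f(Y,Z)|\le L(|m|+|z|+|z|^2).
\]
Let $\eta=\eta_0\wedge\operatorname{dist}(Y'(\tau)-Y(\tau),\partial K)>0$ and $\gamma=L+2L^2$, and put $r(t)=e^{\gamma(t-T)}(\E_t\sqrt\eta)^2$. Then $0<r\le\eta_0$, $r(\tau)\le\eta$, and $dr=\nu\,dt+\sum_k\zeta^kdW^k$ with
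\[
\nu=\gamma r+\frac{|\zeta|^2}{4r}\ge L(r+|\zeta|+|\zeta|^2).
\]
Write $\zeta\xi=(\zeta^1\xi,\dots,\zeta^d\xi)$, and consider the pathwise equation
\[
r\dot\xi=-\nu\xi-\big[f(Y+r\xi,Z+\zeta\xi)-f(Y,Z)\big],\qquad\xi(t_0)=e.
\]
By \eqref{quad}, its Lipschitz constant on the unit ball is integrable in time. On that ball the bracket has norm at most $\nu|\xi|$. So $|\xi|$ is nonincreasing, and $\xi$ exists on $[t_0,\tau]$. Now $(Y+r\xi,Z+\zeta\xi)$ is a bounded solution whose value at $\tau$ is at most $Y'(\tau)$. The hypothesis gives $Y'(t_0)\ge Y(t_0)+r(t_0)e>Y(t_0)$.
\end{proof}

\section{Rigidity of the generator}
\subsection{Auxiliary results on cones}
\begin{lemma}\label{le-a}
Let $K$ be irreducible and $\dim V\ge2$.
\begin{itemize}
\item[(i)] If $E\in\g$ and $E^2\in\g$, then $E\in\R I$.
\item[(ii)] If $F:V^d\to V$ is locally Lipschitz and $\partial_kF\in\g$ a.e.\ for all $k$, then $F$ is a polynomial, of degree bounded in terms of $K$ and $d$.
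\item[(iii)] If moreover $(\partial_kF)^2\in\g$ everywhere for all $k$, then $F$ is affine.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For a contact pair, the form $(E',E'')\mapsto\phi(E'E''m)$ on $\g$ is symmetric, because $\g$ is a Lie algebra. It is nonnegative by \eqref{square}. The Cauchy--Schwarz inequality thus gives $E\g\subset\g$, so $\g$ contains the algebra $\R[E]$. If this commutative algebra is not $\R I$, it contains a projection $\Pi\ne0,I$, or an element $E'\ne0$ with $E'^2=0$, or an element $E'$ with $E'^2=-I$.

In the first case, $I-\Pi=\lim_{t\to\infty}e^{-t\Pi}$ maps $K$ into $K$, and similarly so does $\Pi$. Then $K$ is reducible. In the second case $K$ contains the line $x+\R E'x$ for some $x\in K$ with $E'x\ne0$. In the third case $-I=e^{\pi E'}\in\Aut(K)$. Each case is impossible.

(ii) The complexification of $\g$ contains no map $v\otimes\xi:x\mapsto\xi(x)v$ of rank one. Otherwise $\phi(v)\xi(m)=0$ for all contact pairs. This remains true when $v$ and $\xi$ are each replaced by a nonzero real or imaginary part. We would obtain a real $E\in\g$ of rank one. Since $E^2\in\R E$, this contradicts (i).

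The condition $\partial_kF\in\g$ is a linear system with constant coefficients in the variable $z^k$. Its symbol is $v\mapsto v\otimes\xi$ modulo $\g$, which is injective for every complex $\xi\ne0$. So the minors of order $\dim V$ of the symbol have no common zero except $\xi=0$. By the Nullstellensatz, the ideal they generate contains a power $\xi_j^p$ of every coordinate. By Cramer's rule each minor, viewed as a differential operator, annihilates $F$ in the sense of distributions. Hence the $p$-th derivative of $F$ in every coordinate of $V^d$ vanishes. This proves (ii).

(iii) By (i), $\partial_kF=\gamma_k(z)I$. Symmetry of second derivatives gives $(\partial_l\gamma_k\cdot x')\,x=(\partial_k\gamma_l\cdot x)\,x'$. Taking $x,x'$ linearly independent, we see that all $\gamma_k$ are constant.
\end{proof}

Let $\mathcal B$ be the space of symmetric bilinear maps $\sB:V\times V\to V$ with $\sB(x,\cdot)\in\g$ for all $x$. We identify $\sB$ with the quadratic map $\sB(x,x)$. The group $\Aut(K)$ acts on $\mathcal B$ by $\sB\mapsto g^{-1}\sB(g\,\cdot,g\,\cdot)$.

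Every elementary map lies in $\mathcal B$. Indeed, the set \eqref{schur} is invariant under the groups generated by
\[
H(s,u,w)=(s,\tfrac12u,0)\quad\text{and}\quad N_{u'}(s,u,w)=(0,su',2\sF(u',u)),\qquad u'\in\mathcal U,
\]
and the polarization of $\rho$ satisfies $\sB((s,u,w),\cdot)=sH+\frac12N_u$.

\begin{lemma}\label{le-b}
Let $K$ be any proper cone. Every nonzero $\Aut(K)$-invariant subspace of $\mathcal B$ contains an elementary map, and $\mathcal B$ is the space of Riccati maps.
\end{lemma}

\begin{proof}
\textbf{Step 1. (An inner product)} The function $\psi(x)=\log\int_{K^*}e^{-\phi(x)}d\phi$ is smooth on $\inte K$. Its Hessian is the covariance of a probability density, so it is positive definite. Also $\psi(gx)=\psi(x)-\log|\det g|$ for $g\in\Aut(K)$, whence $D\psi(x)[Ex]=-\tr E$ for $E\in\g$.

In this proof we use the inner product $\langle\cdot,\cdot\rangle=D^2\psi(e)$. Differentiate the last identity twice at $e$. The case $E=I$ gives $D\psi(e)=-\langle e,\cdot\rangle$, and then for all $E\in\g$
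\begin{equation}\label{id}
\langle e,Ee\rangle=\tr E,\qquad\langle Ee,x\rangle=\langle e,Ex\rangle,\qquad\langle Ex,x'\rangle+\langle x,Ex'\rangle=-D^3\psi(e)[Ee,x,x'].
\end{equation}

\textbf{Step 2. (A product)} For $\sB\in\mathcal B$, apply \eqref{id} to $E=\sB(x,\cdot)$. We find
\begin{equation}\label{id2}
\langle\sB(e,x),x'\rangle=\langle e,\sB(x,x')\rangle,\qquad\tr\sB(x,\cdot)=\langle\sB(e,e),x\rangle.
\end{equation}
In particular $\sB(e,\cdot)$ is self-adjoint. If $\sB(e,e)=0$, then $\tr\sB(x,\cdot)=0$ for all $x$. Since \eqref{id2} holds for every interior base point, with its own inner product, this forces $\sB=0$. We may thus identify $\mathcal B$ with a subspace $J\subset V$ through $\sB\mapsto b=\sB(e,e)$. Put $L_b=\sB(e,\cdot)$.

An element $E\in\g$ acts on $\mathcal B$ by $E\cdot\sB=\sB(E\,\cdot,\cdot)+\sB(\cdot,E\,\cdot)-E\sB$. By the trace formula in \eqref{id2}, this action is $b\mapsto E^*b$ on $J$. Hence $b\circ b'=L_bb'$ defines a product on $J$. By \eqref{id},
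\[
\langle b\circ b',x\rangle=-\tfrac12D^3\psi(e)[b,b',x].
\]
So the product is commutative and $\langle b\circ b',b''\rangle$ is symmetric. Every $\Aut(K)$-invariant subspace is an ideal. The orthogonal complement in $J$ of an ideal is again an ideal.

We shall prove that every nonzero ideal $\mathcal I$ contains an elementary map. This gives the first assertion. It also gives the second: the Riccati maps form an invariant subspace, whose orthogonal complement is then an ideal without elementary maps.

\textbf{Step 3. (An idempotent)} For $0\ne b\in\mathcal I$ we have $b\circ b\in\mathcal I$ and $\langle b\circ b,e\rangle=|b|^2>0$. By polarization, the cubic form $\langle b\circ b,b\rangle$ does not vanish identically on $\mathcal I$. Maximize it on the unit sphere of $\mathcal I$, and divide the maximizer by the maximum. The first and second order conditions show that the resulting $c\in\mathcal I\setminus\{0\}$ satisfies
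\begin{equation}\label{max}
c\circ c=c,\qquad\langle L_cx,x\rangle\le\tfrac12|x|^2\quad\text{for }x\in\mathcal I,\ x\perp c.
\end{equation}
Let $\sB$ correspond to $c$, put $H=L_c$, and let $V(\mu)=\ker(H-\mu I)$. Since $Hc=c$, we have $H\cdot\sB=\sB$. This means
\[
\sB(V(\mu),V(\nu))\subset V(\mu+\nu-1).
\]
As $He=c$, we have $e-c\in V(0)$. Comparing components in $Hx=\sB(c,x)+\sB(e-c,x)$ for $x\in V(\mu)$ gives $\sB(c,\cdot)=H$.

For $x\in V(\mu)$, \eqref{id2} gives $\mu|x|^2=\langle e,\sB(x,x)\rangle$. Here $e\in V(1)+V(0)$ and $\sB(x,x)\in V(2\mu-1)$. So the only possible eigenvalues of $H$ are $0,\frac12,1$.

Let $x\in V(1)$ and $E=\sB(x,\cdot)$. This map preserves each eigenspace. For $x'\in V(1)$ we have $\langle c,Ex'\rangle=\langle e,Ex'\rangle=\langle x,x'\rangle$. Hence $x=E^*c\in J$, and then $x=c\circ x\in\mathcal I$. By \eqref{max}, $V(1)=\R c$.

\textbf{Step 4. (The Schur decomposition)} Put $\mathcal U=V(\frac12)$ and $\mathcal W=V(0)$, and let $\sF$ be the restriction of $\sB$ to $\mathcal U\times\mathcal U$. For $x=sc+u+w$, Step 3 gives $\sB(x,x)=s^2c+su+\sF(u,u)$.

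The projections onto $\R c$ and $\mathcal W$ are the limits of $e^{t(H-I)}$ and $e^{-tH}$ as $t\to\infty$, so they map $K$ into $K$. Consequently $c\in K$, $s\ge0$ on $K$, and $K_0=K\cap\mathcal W$ is a proper cone in $\mathcal W$. Moreover, for $s>0$, we have $(s,0,w)\in K$ if and only if $w\in K_0$. Finally, the automorphism $\exp(2\sB(u',\cdot))$ with $u'=-u/s$ sends $(s,u,w)$ to $(s,0,w-s^{-1}\sF(u,u))$. So $K\cap\{s>0\}$ is the set \eqref{schur}, and $\sB$ is elementary.
\end{proof}

\subsection{Proof of the rigidity theorem}
\begin{proof}[Proof of Theorem \ref{th-b}]
Fix $(t,\omega)$ at which (b) and (c) of Theorem \ref{th-a} hold.

\textbf{Step 1. (Separation of the factors)} If $m\in K_i$ and $\phi\in K_j^*$ with $i\ne j$, then $(m,\phi)$ is a contact pair. Hence elements of $\g(K)$ are block diagonal, with blocks in $\g(K_j)$. Together with (c), this proves (i).

From now on fix $j$ with $\dim V_j\ge2$. We write $z$ for $z_j$ and $\partial_y$ for $\partial_{y_j}$. Contact pairs, $\g$ and $\mathcal B$ refer to $K_j$.

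\textbf{Step 2. (The degree)} By Lemma \ref{le-a}(ii), $f_j(y,\cdot)$ is a polynomial of bounded degree for a.e.\ $y$, and by continuity for every $y$. Its coefficients are linear combinations of finitely many of its values, so they are locally Lipschitz in $y$. Thus, for a.e.\ $y$, all $z$ and all contact pairs,
\begin{equation}\label{curv}
\phi(\partial_yf_j\,m)\ge\tfrac12\textstyle\sum_k\phi\big((\partial_kf_j)^2m\big).
\end{equation}
Let $p$ be the largest degree that occurs for some $y$, and let $F(y,z)$ be the homogeneous part of degree $p$. Then $\partial_kF\in\g$. Replace $z$ by $\theta z$ and let $\theta\to\infty$. The left side of \eqref{curv} is $O(\theta^p)$, while the term of order $\theta^{2p-2}$ on the right has coefficient $\frac12\sum_k\phi((\partial_kF)^2m)$.

If $p\ge3$, then $2p-2>p$, and \eqref{square} forces $(\partial_kF)^2\in\g$ for every $k$. By Lemma \ref{le-a}(iii), $F(y,\cdot)=0$ for a.e.\ $y$, hence for all $y$. This is a contradiction, so $p\le2$.

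The derivative of $x\mapsto q_j(y,\theta_1x,\dots,\theta_dx)$ lies in $\g$. This quadratic map therefore belongs to $\mathcal B$, and Lemma \ref{le-b} gives (ii).

\textbf{Step 3. (Reduction to the diagonal terms)} Let $\sB^k_y\in\mathcal B$ be the restriction of $q_j(y,\cdot)$ to the variable $z^k$. We claim that $q_j=0$ if $\sB^k_y=0$ for all $k$ and $y$. The terms of degree two in \eqref{curv} give
\[
\phi(\partial_yq_j\,m)\ge\tfrac12\textstyle\sum_k\phi\big((\partial_kq_j)^2m\big).
\]
Average over the $2^d$ sign changes $z^k\mapsto\pm z^k$. Under our hypothesis the left side averages to zero. Every term on the right is nonnegative, so all of them vanish. Lemma \ref{le-a}(iii) proves the claim.

If $K_j$ has no Schur decomposition, then $\mathcal B=\{0\}$. This proves the first case of (iii).

\textbf{Step 4. (Generators on the whole space)} Let $\cO=V$. Fix $k$ and a Schur decomposition of $K_j$, and let $c=(1,0,0)$. The cone $K_j$ is convex and invariant under $u\mapsto-u$, so $w\in K_0$ whenever $(s,u,w)\in K_j$. Hence each $\phi\in K_0^*$, acting on the last coordinate, forms a contact pair with $c$.

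Apply \eqref{finite} with $m=hc$ for $h>0$, with $z^k=\theta u$ and $E_k=\theta N_{u'}$, and with all other components of $z$ and $E$ zero. Here $u,u'\in\mathcal U$. Dividing by $\theta^2$ and letting $\theta\to\infty$, we get
\[
\chi_{y+hc}(u+hu')-\chi_y(u)+h\,\phi(\sF(u',u'))\ge0,\qquad\text{where }\chi_y(u)=\phi(\sB_y^k(u,u)).
\]
Take first $u=-hu'$. Then take $u=0$, with $y-hc$ in place of $y$. Together these give
\[
|\chi_y(u')|\le h^{-1}\phi(\sF(u',u')).
\]
Letting $h\to\infty$ shows that $\chi_y=0$.

So $\sB^k_y$ lies in the subspace of those $\sB\in\mathcal B$ such that, in every Schur decomposition, $\sB(u,u)$ has zero $\mathcal W$-component for all $u\in\mathcal U$. This subspace is $\Aut(K_j)$-invariant. If it were nonzero, Lemma \ref{le-b} would give a Schur decomposition with $\sF=0$. Then either $\mathcal U\ne\{0\}$ and $K_j$ contains a line, or $K_j=\R_+\times K_0$ is reducible. Hence $\sB_y^k=0$, and Step 3 completes the proof of (iii).

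\textbf{Step 5. (The converse)} Let $\rho$ be an elementary map with polarization $\sB$, and let $s(\cdot)$ be the first coordinate of its decomposition. Substituting $\sB(x,x')=(ss',\frac12(su'+s'u),\sF(u,u'))$, one checks that
\[
2\sB(x,\sB(x,m))=s(m)\rho(x)+s(x)\sB(x,m).
\]
For $h\ne0$ let $f(y,z)=\rho(z^1)/(h-s(y))$, with $y$ near $0$. Then $\partial_1f\in\g$, and
\[
\partial_yf-\tfrac12(\partial_1f)^2=-\frac{s(z^1)\,\sB(z^1,\cdot)}{(h-s(y))^2}\in\g.
\]
So $f$ satisfies (c), and $f(0,z)=\rho(z^1)/h$. Since $\mathcal C$ is convex, averages of such generators also satisfy (c). Every nonzero Riccati map is an average of nonzero multiples of elementary maps, and for $q=0$ we take $f=0$.
\end{proof}

\section{Matrix-valued equations and the ESRE}
The extreme rays of $\mathbb S^n_+$ form a connected set, so this cone is irreducible. Every functional in contact with $M\in(\mathbb S^n_+)^\ell$ is a sum of functionals $X\mapsto v^\top X_iv$ with $M_iv=0$. If $\Theta$ is a stack of $n\times n$ matrices $\Theta^k$, the maps $E_kX=(\Theta^k)^\top X+X\Theta^k$ belong to $\g(\mathbb S^n_+)$. When $M_iv=0$ they satisfy
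\begin{equation}\label{EE}
(E_kM_i)v=M_i\Theta^kv,\qquad\tfrac12\textstyle\sum_kv^\top(E_k^2M_i)v=(\Theta v)^\top\widehat M_i\,\Theta v.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th-c}]
In Steps 1--3 we assume the comparison property.

\textbf{Step 1. (A quadratic form)} By Theorem \ref{th-b}, $f_i$ is a polynomial of degree at most two in $\Lambda_i$. Since $\partial_kf\in\g$, the number $v^\top f_iv$ does not change when a multiple of $\xi\xi^\top$ with $\xi\perp v$ is added to $\Lambda_i^k$. These matrices span $\{X\in\mathbb S^n:Xv=0\}$. So for $v\ne0$ we may write
\[
v^\top f_i(P,\Lambda)v=h_i(P;v,\Lambda_iv).
\]
If $v_j\ne0$ and $z\in\R^{nd}$, the equation $\Lambda_iv=z$ is solved by
\[
\Lambda_i^k=v_j^{-1}\big(z^ke_j^\top+e_j(z^k)^\top\big)-v_j^{-2}(v^\top z^k)\,e_je_j^\top.
\]
Hence $h_i=\pi_j/v_j^4$ on $\{v_j\ne0\}$, for a polynomial $\pi_j(v,z)$. From $v_2^4\pi_1=v_1^4\pi_2$ we see that $v_1^4$ divides $\pi_1$, so $h_i$ is a polynomial. It is homogeneous of degree two in $(v,z)$, and is therefore a quadratic form. Its coefficients are fixed linear functions of those of $f_i$, so they inherit the bounds in $(\mathscr A1)$. Define $\Gamma_i(P)\in\mathbb S^{nd}$ by $h_i(P;0,z)=-z^\top\Gamma_i(P)z$.

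\textbf{Step 2. (Bounds on $\Gamma_i$)} Let $M\ge0$ and $M_iv=0$ with $v\ne0$. By \eqref{finite} and \eqref{EE}, for all $z,w\in\R^{nd}$,
\begin{equation}\label{hh}
h_i(P+M;v,z+\widehat M_iw)-h_i(P;v,z)+w^\top\widehat M_iw\ge0.
\end{equation}
Letting $v\to0$, we obtain for singular $M_i$
\begin{equation}\label{gg}
(z+\widehat M_iw)^\top\Gamma_i(P+M)(z+\widehat M_iw)\le z^\top\Gamma_i(P)z+w^\top\widehat M_iw.
\end{equation}
As $n\ge2$, every $M\ge0$ is a sum of two nonnegative elements with singular $i$-th component. Applying \eqref{gg} twice with the same $w$ extends it to all $M\ge0$.

Use \eqref{gg} with $z=0$ to pass from $a'I$ to $P$. Use it with $z=-\widehat M_iw$ to pass from $P$ to $b'I$. Letting $a'\downarrow a$ and $b'\uparrow b$ yields
\begin{equation}\label{bounds}
-(bI-\widehat P_i)^{-1}\le\Gamma_i(P)\le(\widehat P_i-aI)^{-1}.
\end{equation}
Here and below, a term containing an infinite endpoint is read as zero.

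\textbf{Step 3. (Completion of the square)} In a chart, $\widetilde f$ satisfies $(\mathscr A1)$ and has the comparison property. So its form $\widetilde h_i$ satisfies \eqref{hh}. By \eqref{tilde},
\begin{equation}\label{gt}
\widetilde\Gamma_i=\widehat U_i^{-1}(\Gamma_i+\widehat U_i)\widehat U_i^{-1},
\end{equation}
which is positive definite by \eqref{bounds}. Put $\mathcal R_i=\widetilde\Gamma_i^{-1}-\widehat Y_i$. Inserting the two bounds \eqref{bounds} into \eqref{gt} and inverting gives
\[
\Big(\kappa-\frac1{\beta-a}\Big)I\le\mathcal R_i\le\Big(\kappa+\frac1{b-\beta}\Big)I.
\]
The lower bound is positive. Completing the square in $z$ gives \eqref{normal} and property (i). Equivalently,
\begin{equation}\label{min}
\widetilde h_i(Y;v,z)=\min_{w\in\R^{nd}}\big\{L_i(Y)[v,w]+w^\top\widehat Y_iw+2w^\top z\big\}.
\end{equation}
Let $Y'=Y+M$ with $M\ge0$ and $M_iv=0$. Given $w$, choose $z$ so that $w$ is the minimizer in \eqref{min}. By \eqref{hh}, or by \eqref{gg} if $v=0$,
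\begin{align*}
L_i(Y)[v,w]+w^\top\widehat Y_iw+2w^\top z&\le\widetilde h_i(Y';v,z-\widehat M_iw)+w^\top\widehat M_iw\\
&\le L_i(Y')[v,w]+w^\top\widehat Y_iw+2w^\top z.
\end{align*}
This is \eqref{qm}.

\textbf{Step 4. (The converse)} Assume \eqref{normal} with (i) and (ii), and put $\Theta=-(\mathcal R_i+\widehat Y_i)^{-1}(Z_i+\mathcal S_i)$. The derivative of $\widetilde f_i$ in $Z_i^k$ is the map $E_k$ of \eqref{EE}. Wherever $L_i$ is differentiable,
\[
v^\top(\partial_Y\widetilde f_i\,M)v=(\partial_YL_i\,M)[v,\Theta v]+(\Theta v)^\top\widehat M_i\,\Theta v.
\]
By \eqref{qm} and \eqref{EE}, $\widetilde f$ satisfies (c) of Theorem \ref{th-a}. Any two regular solutions lie in a common chart, so $f$ has the comparison property.
\end{proof}

To allow unbounded integrands, we absorb the failure of full monotonicity of $L_i$ into a drift.

\begin{lemma}\label{le-c}
Let $L_i$ be as in Theorem \ref{th-c}, and let $Y\le Y'$ lie in a compact order interval of $\cO(0,\infty)$. There is a linear map $\mathsf b:\R^{n+nd}\to\R^n$ such that
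\[
L_i(Y')[x]-L_i(Y)[x]\ge2v^\top(Y'_i-Y_i)\,\mathsf bx\qquad\text{for all }x=(v,w).
\]
It can be chosen progressively measurable in $(t,\omega,Y,Y')$ and uniformly bounded on that interval.
\end{lemma}

\begin{proof}
By \eqref{qm}, raising the components other than the $i$-th does not decrease $L_i$. We may thus assume that these components agree. Take a measurable spectral decomposition $M_i:=Y_i'-Y_i=\sum_j\mu_j\xi_j\xi_j^\top$, keeping only $\mu_j>0$. Add its terms to $Y_i$ one at a time, and let $\Delta_j$ be the corresponding increment of $L_i$. By the Lipschitz property, $\Delta_j/\mu_j$ is bounded.

Put $x_j=(v-(v^\top\xi_j)\xi_j,w)$. Then $\Delta_j[x_j]\ge0$ by \eqref{qm}, and so
\[
\Delta_j[x]\ge(x-x_j)^\top\Delta_j(x+x_j)=v^\top M_i\xi_j\cdot\mu_j^{-1}(\xi_j^\top,0)\,\Delta_j(x+x_j).
\]
Sum over $j$ and set $\mathsf bx=\frac12\sum_j\mu_j^{-1}\xi_j\,(\xi_j^\top,0)\,\Delta_j(x+x_j)$.
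\end{proof}

\begin{proof}[Proof of Theorem \ref{th-d}]
\textbf{Step 1. (An auxiliary state process)} Pass to a chart containing both processes. We obtain a subsolution $(Y,Z)$ and a supersolution $(Y',Z')$, with $Y$ and $Y'$ between $\varepsilon_0I$ and $\varepsilon_0^{-1}I$ for some $\varepsilon_0\in(0,1)$. It suffices to find $h>0$, independent of $t_1$, such that $Y(t_1)\le Y'(t_1)$ implies $Y\le Y'$ on $[(t_1-h)^+,t_1]$.

Let $\theta\in[1,\varepsilon_0^{-2}]$ be the least constant not below $1$ such that $M=\theta Y'-Y\ge0$ a.s.\ on this interval. Below, $C$ denotes constants independent of $\theta$, $h$ and $t_1$.

Fix $i$, a time $t$ in the interval, and $v\in\R^n$. Let $\mathsf b$ be given by Lemma \ref{le-c} for the pair $Y\le\theta Y'$, and put $\Theta=-(\mathcal R_i(Y')+\widehat{Y'_i})^{-1}(Z'_i+\mathcal S_i(Y'))$. The linear equation
\[
dX=\mathsf b(X,w)\,dr+\textstyle\sum_kw^kdW^k,\qquad w=\Theta X,\qquad X(t)=v,
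\]
has pathwise square integrable coefficients, so it has a continuous solution on $[t,t_1]$. By It\^o's formula and \eqref{min},
\begin{align}
\text{drift of }X^\top Y_i'X&\le-L_i(Y')[X,w]+2X^\top Y_i'\,\mathsf b(X,w),\label{d1}\\
\text{drift of }X^\top Y_iX&\ge-L_i(Y)[X,w]+2X^\top Y_i\,\mathsf b(X,w).\label{d2}
\end{align}
The right side of \eqref{d1} is at most $-\frac\delta2|w|^2+CX^\top Y_i'X$. Hence
\[
e^{-Cr}(X^\top Y_i'X)(r)+\frac\delta2\int_t^re^{-Cr'}|w(r')|^2dr'
\]
is a nonnegative local supermartingale. Together with the standard estimate for $X$ in terms of $w$, this gives
\begin{equation}\label{est}
\E_t\Big[\sup_{t\le r\le t_1}|X(r)|^2+\int_t^{t_1}|w|^2dr\Big]\le C|v|^2.
\end{equation}
In particular $|\E_tX(t_1)-v|\le C\sqrt h\,|v|$. For small $h$ we get $\E_t|X(t_1)|^2\ge\frac12|v|^2$.

\textbf{Step 2. (Comparison)} By \eqref{d1}, \eqref{d2} and Lemma \ref{le-c}, the drift of $X^\top M_iX$ is at most
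\[
L_i(\theta Y')[X,w]-\theta L_i(Y')[X,w]\le C(\theta-1)|X|(|X|+|w|).
\]
Here we used \eqref{sub} for the block $\mathcal R_i$, and the bounds of Theorem \ref{th-c}(i) for the other blocks. Also $M(t_1)\ge(\theta-1)\varepsilon_0I$. Localizing, and passing to the limit by \eqref{est}, we obtain
\[
v^\top M_i(t)v\ge(\theta-1)\big(\tfrac12\varepsilon_0-C\sqrt h\big)|v|^2.
\]
For small $h$ this gives $Y\le\big(\theta-\frac14\varepsilon_0^2(\theta-1)\big)Y'$ on the whole interval. By minimality, $\theta=1$.

\textbf{Step 3. (A generator with exponent $1+\varepsilon$)} We first record a formula. Suppose that at a given point $\Gamma_i=D(R+D^\top\widehat P_iD)^{-1}D^\top$, and that $R+\beta D^\top D$ is invertible. Then \eqref{gt} and the Woodbury identity give
\begin{equation}\label{wood}
\mathcal R_i=\kappa I-D(R+\beta D^\top D)^{-1}D^\top.
\end{equation}
Now let $n=2$, $d=\ell=1$ and $\gamma=\varepsilon/2$. On $\cO(0,\infty)$ put
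\[
f(P,\Lambda)=-\Lambda\big(P+R(P)\big)^{-1}\Lambda,\qquad R(P)=(\det P)^\gamma P.
\]
Since $R$ is increasing, the computation in Step 4 of the proof of Theorem \ref{th-c} shows that $f$ has the comparison property.

By \eqref{wood}, in a chart we have $\mathcal R(Y)=g_1(R(g_2(Y)))$, where $g_1(x)=\kappa-(x+\beta)^{-1}$ and $g_2(x)=\beta-(x+\kappa)^{-1}$. On $[0,\infty)$ both functions are positive, concave and increasing for the matrix order. Hence $g_j(\theta x)\le\theta g_j(x)$ for $\theta\ge1$. As $R(\theta P)=\theta^{1+\varepsilon}R(P)$, we get $\mathcal R(\theta Y)\le\theta^{1+\varepsilon}\mathcal R(Y)$.

\textbf{Step 4. (Two solutions)} Let $k(s)=\tanh(\gamma s/2)$. The curve $\Pi=\operatorname{diag}(e^{p_1},e^{p_2})$ satisfies $\frac12\Pi''+f(\Pi,\Pi')=0$ if and only if
\begin{equation}\label{geo}
p_j''=-k(p_1+p_2)\,(p_j')^2,\qquad j=1,2.
\end{equation}
Consider the system $s'=-2u/(1-u^2)$, $u'=k(s)$ on $\R\times(-1,1)$. It conserves the strictly convex function $\int_0^sk-\log(1-u^2)$, which has compact sublevel sets and is minimal at the only equilibrium $(0,0)$. The orbit starting at $(0,\frac12)$ is therefore a closed curve around the origin. Let $x_1>0$ be the first time at which $s$ returns to zero.

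Define $p_1$ by $p_1(0)=0$ and $p_1'=1/(u+1)$, and put $p_2=s-p_1$. Then $p_2'=1/(u-1)$, and \eqref{geo} holds. A second solution with the same values at $0$ and $x_1$ is $(\bar p,-\bar p)$, where $\bar p$ is affine. Call the two curves $\Pi$ and $\bar\Pi$. They differ on $(0,x_1)$, where $\det\Pi\ne1=\det\bar\Pi$.

Let $\mu(t)=x_1\mathbb P(W(T)>0\mid\mathcal F_t)$. By It\^o's formula, $\Pi(\mu)$ and $\bar\Pi(\mu)$ are bounded solutions. They agree at $T$, since $\mu(T)\in\{0,x_1\}$, and they differ at $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption $(\mathscr A1)$ is clear. Put $\vartheta=-(R_i+D_i^\top\widehat P_iD_i)^{-1}N_i$ and $\Theta=C_i+D_i\vartheta$. The derivative of \eqref{esre} in $\Lambda_i^k$ is the map $E_k$ of \eqref{EE}, and
\[
\partial_Pf_i\,M=(A_i+B_i\vartheta)^\top M_i+M_i(A_i+B_i\vartheta)+\Theta^\top\widehat M_i\Theta+\textstyle\sum_jq_{ij}M_j.
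\]
For $M\ge0$ and $M_iv=0$, condition (c) of Theorem \ref{th-a} thus reduces to $\sum_{j\ne i}q_{ij}v^\top M_jv\ge0$, which holds. By \eqref{wood} the control weight does not depend on $Y$. It is positive by Theorem \ref{th-c}, so \eqref{sub} holds.

If $R_i\ge\delta I$ for all $i$, take $a=-\delta/(1+\max_i\|D_i\|_\infty^2)$ and $b=\infty$. In this case $\Gamma_i\ne0$ wherever $D_i\ne0$. By Theorem \ref{th-b}(ii), a generator that satisfies $(\mathscr A1)$, has the comparison property and is Lipschitz in $\Lambda$ is affine in $\Lambda$. Pointwise limits of affine maps are affine, which proves the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bismut} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, SIAM J. Control Optim. 14 (1976), 419--444.
\bibitem{BH} P. Briand and Y. Hu, Quadratic BSDEs with convex generators and unbounded terminal conditions, Probab. Theory Related Fields 141 (2008), 543--567.
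\bibitem{BQR} R. Buckdahn, M. Quincampoix and A. R\u{a}\c{s}canu, Viability property for a backward stochastic differential equation and applications to partial differential equations, Probab. Theory Related Fields 116 (2000), 485--504.
\bibitem{CL} Y. Chen and P. Luo, Stochastic linear-quadratic optimal control problems with multi-dimensional state and non-Markovian regime switching, arXiv:2303.17256.
\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.
\bibitem{FK} J. Faraut and A. Kor\'anyi, Analysis on Symmetric Cones, Oxford University Press, 1994.
\bibitem{GQ} S. Gaubert and Z. Qu, The contraction rate in Thompson's part metric of order-preserving flows on a cone: application to generalized Riccati equations, J. Differential Equations 256 (2014), 2902--2948.
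\bibitem{HL} M. Hakim-Dowek and D. L\'epingle, L'exponentielle stochastique des groupes de Lie, S\'eminaire de Probabilit\'es XX, Lecture Notes in Math. 1204, Springer, 1986, 352--374.
\bibitem{HP} Y. Hu and S. Peng, On the comparison theorem for multidimensional BSDEs, C. R. Math. Acad. Sci. Paris 343 (2006), 135--140.
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with regime switching and application to portfolio selection, Ann. Appl. Probab. 32 (2022), 426--460.
\bibitem{KMO} W. Kaup, Y. Matsushima and T. Ochiai, On the automorphisms and equivalences of generalized Siegel domains, Amer. J. Math. 92 (1970), 475--498.
\bibitem{Kendall} W. S. Kendall, Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence, Proc. London Math. Soc. 61 (1990), 371--406.
\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, Ann. Probab. 28 (2000), 558--602.
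\bibitem{KT} M. Kohlmann and S. Tang, Global adapted solution of one-dimensional backward stochastic Riccati equations, with application to the mean-variance hedging, Stochastic Process. Appl. 97 (2002), 255--288.
\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, SIAM J. Control Optim. 30 (1992), 284--304.
\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{Rothaus} O. S. Rothaus, Automorphisms of Siegel domains, Amer. J. Math. 101 (1979), 1167--1179.
\bibitem{SV} H. Schneider and M. Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal. 7 (1970), 508--519.
\bibitem{Smith} K. T. Smith, Formulas to represent functions by their derivatives, Math. Ann. 188 (1970), 53--77.
\bibitem{Stokes} A. N. Stokes, A special property of the matrix Riccati equation, Bull. Austral. Math. Soc. 10 (1974), 245--253.
\bibitem{SXY} J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls, Ann. Appl. Probab. 31 (2021), 460--499.
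\bibitem{Tang03} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, SIAM J. Control Optim. 42 (2003), 53--75.
\bibitem{Tang15} S. Tang, Dynamic programming for general linear quadratic optimal stochastic control with random coefficients, SIAM J. Control Optim. 53 (2015), 1082--1106.
\bibitem{Vinberg} E. B. Vinberg, The theory of convex homogeneous cones, Trans. Moscow Math. Soc. 12 (1963), 340--403.
\bibitem{WLXZ} J. Wen, X. Li, J. Xiong and X. Zhang, Stochastic linear quadratic optimal control problems with random coefficients and Markovian regime switching system, arXiv:2202.04880.
\end{thebibliography}
\end{document}
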